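# The exact price of polynomial surrogates and additive summaries in sparse Poisson regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Replacing the Poisson likelihood by a quadratic loss with count-dependent weights reduces an identity-link regression with $p$ covariates to $O(p^2)$ sums. We determine how much Fisher information any reduction to sums must lose when the means are only known to exceed a background $m$. As $p\to\infty$, polynomial losses of degree $d$ are minimax among all regular estimators based on $o(p^{d+1})$ sums of arbitrary functions of single observations. The fraction of information lost is asymptotic to $d!/m^{d-1}$ at high counts and to $\operatorname{sech}^2(2\sqrt{dm})$ at low counts with $dm$ fixed. For all $d$ and $m$ we find it up to a polynomial factor. An adaptive Lasso attains the optimal efficiency and selects variables consistently.

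**Keywords** Sparse Poisson regression · Adaptive Lasso · Approximate sufficiency · Minimax efficiency · Weighted polynomial approximation

**Mathematics Subject Classification** 62J12 · 62F12 · 62B05 · 41A10

## 1 Introduction

Counts whose means are linear in an unknown signal are often fitted by weighted least squares, with weights read from the counts themselves. Guastavino and Benvenuto (2019) brought this idea to variable selection. Their estimator APRiL replaces the Kullback-Leibler divergence between a count $y$ and a mean $z$ by $(y-z)^2/(2(y+1))$, so the data enter only through one weighted Gram matrix and one vector. Such weights are known to cause bias, and Mighell (1999) proposed a correction. Spitzer et al (2026) compared Gaussian surrogates with Poisson objectives in a low-dose diagonal model. For Generalized Linear Models, Huggins et al (2017) obtained additive summaries by approximating the log likelihood with a polynomial on a bounded interval, and bounded the resulting error (see also Zoltowski and Pillow 2018). In the opposite direction, Lie and Munteanu (2024) showed that approximating the identity-link likelihood on arbitrary datasets needs space growing with the sample size. These results do not say how much statistical information a summary of given size must lose, or whether polynomials are the right features.

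Here we ask whether a cleverer choice of sums could beat the reweighted Gram matrix, and what further sums would buy. The answer is a staircase. The best worst-case efficiency is asymptotically constant from order $p^d$ sums up to $o(p^{d+1})$ sums, and it is reached by losses of degree $d$ with count-dependent coefficients. We then compute the height of the steps. No upper bound on the means is assumed. In particular, Mighell's correction of the APRiL loss gives up a fraction $(2+o(1))/m$ of the information, and improving the constant 2 takes order $p^3$ sums.

The proofs use several known ideas. The lower bound combines the dimension argument of Barron (1993), reviewed by Hsu (2025), with the symmetrization of Minsky and Papert (1969), in the spirit of Sherstov (2011). An analogous staircase holds for the prediction error of random features (Ghorbani et al 2021). The constructions use the identity of Chen (1975) and weighted potential theory (Saff and Totik 1997).

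Section 2 defines summaries and their efficiency. Section 3 states the results and the algorithm, and Section 4 works out the quadratic case. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

## 2 Model description

We observe independent counts $Y_i\sim\mathrm{Poisson}(x_i^T\beta)$, $i=1,\dots,n$, with deterministic rows $x_i\in\mathbb R^p$. A *design* is a finitely supported probability measure $\xi$ whose support spans $\mathbb R^p$. The rows lie in this support, with frequencies $\xi+O(1/n)$. Given $m>0$, the pair $(\xi,\beta)$ is *admissible* if $x^T\beta>m$ on the support.

We write $\mathbb E$ for expectation under $x\sim\xi$ and $Y\mid x\sim\mathrm{Poisson}(x^T\beta)$. We write $\mathbb E_z$ for expectation under $f_z(y)=e^{-z}z^y/y!$, and $s(y,z)=(y-z)/z$ for the score.

A *scheme of size $N$* has two parts. The first is a map $\varphi:\mathbb R^p\times\mathbb N_0\to\mathbb R^N$, with $\varphi(x,\cdot)$ square integrable under every Poisson law. It defines the summary
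$$M_n=\frac1n\sum_{i=1}^n\varphi(x_i,Y_i).$$
The second is a decoder $H_{\mathscr A}:\mathbb R^N\to\mathbb R^{\mathscr A}$ for each set $\mathscr A$ of $q$ variables. Thus, after summarizing, we are told $q$ variables that include the active ones. The case $q=p$ is ordinary estimation.

For every admissible pair with $\beta$ supported in $\mathscr A$, and $\tau=\mathbb E\varphi$, we assume:

- **(A1)** $H_{\mathscr A}$ is differentiable at $\tau$;
- **(A2)** $H_{\mathscr A}(\tau)=\beta_{\mathscr A}$.

Assumption (A1) prevents storing the data in the digits of a real number. Given (A1), assumption (A2) is just consistency.

By the delta method, $\sqrt n(H_{\mathscr A}(M_n)-\beta_{\mathscr A})$ has a limit $\mathcal N(0,\Sigma)$. The Fisher information is $\mathbf I=\mathbb E[x_{\mathscr A}x_{\mathscr A}^T/x^T\beta]$, and the *efficiency* is the largest $e$ such that $e\Sigma\preceq\mathbf I^{-1}$. Our object is
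$$\mathscr E(p,q,N,m):=\sup_{\text{schemes of size }N}\ \inf_{\mathscr A,\xi,\beta}\ e .$$

## 3 Optimal polynomial reweighting

### 3.1 Theory

For $d\ge2$, let $\Psi_d$ consist of the functions $\psi(y,z)=\sum_{k<d}c_k(y)z^k$ whose coefficients are square integrable under every Poisson law and which satisfy $\mathbb E_z\psi(Y,z)=0$ for all $z>0$. Each defines a loss $\ell(y,z)=-\int_0^z\psi(y,t)\,dt$ of degree at most $d$. Put
$$\rho_\psi(z):=z\,\mathbb E_z\big(\psi(Y,z)-s(Y,z)\big)^2,\qquad \varepsilon_d(m):=\inf_{\psi\in\Psi_d}\ \sup_{z\ge m}\rho_\psi(z).$$
We first show that this approximation error controls the efficiency on every design.

**Theorem 1** *Let $\psi\in\Psi_d$ and $\varepsilon:=\sup_{z\ge m}\rho_\psi(z)<1$.*

*(a) For all $q\le p$, steps 1–3 of Algorithm 1 below, with steps 2–3 restricted to $\mathscr A$, form a scheme of size at most $2\binom{p+d}{d}$ with efficiency at least $1-\varepsilon$.*

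*(b) Let $(\xi,\beta)$ be admissible, $\sqrt n\lambda\to0$ and $n\lambda\to\infty$. Then the output of Algorithm 1 has the same support as $\beta$ with probability tending to one. On that support it is asymptotically normal, with efficiency at least $1-\varepsilon$ relative to maximum likelihood with known support.*

The main result is that other features do no better, even if there are many more of them.

**Theorem 2** *Fix $d\ge2$ and $m>0$. Let $p\to\infty$ and $q\to\infty$ with $q\le p$, and let $2\binom{p+d}{d}\le N=o(p^{d+1})$. Then*
$$\mathscr E(p,q,N,m)\longrightarrow1-\varepsilon_d(m).$$

To evaluate $\varepsilon_d(m)$ we need a supply of unbiased scores. Let $u(y,\cdot)$ be polynomials of degree less than $d$, with $u(y,0)=1$ and coefficients bounded in $y$. Define
$$R(y,z)=y\,u(y-1,z)-z\,u(y,z),\qquad \psi(y,z)=\frac{y-z-R(y,z)}z,\tag{1}$$
where the first term of $R$ is zero at $y=0$. The identity $yf_z(y)=zf_z(y-1)$ gives $\mathbb E_zR=0$, so $\psi\in\Psi_d$. The *Laguerre loss* of degree $d$ is the case $u=U_{d-1}$, where
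$$U_k(y,z):=\sum_{j=0}^k\binom kj\frac{y!\,(-z)^j}{(y+j)!}=\frac{L_k^{(y)}(z)}{L_k^{(y)}(0)} .$$
Finally, let
$$J(d,m):=\min_{0<r<1}\Big\{2d\log\frac1r+m\,r^2\,\frac{1+r}{1-r}\Big\}.$$

**Theorem 3** *(a) For fixed $d\ge2$ and $m\to\infty$,*
$$\varepsilon_d(m)\sim\frac{d!}{m^{d-1}},$$
*and the Laguerre loss, which does not depend on $m$, attains this asymptotic value.*

*(b) If $d\to\infty$ and $dm\to\kappa\in(0,\infty)$, then*
$$1-\varepsilon_d(m)\longrightarrow\tanh^2(2\sqrt\kappa).$$

*(c) There is an absolute constant $C$ such that, for all $d\ge2$ and $m>0$,*
$$(1+m)\,e^{-J(d,m)}\le\varepsilon_d(m)\le C(d+m)^6e^{-J(d,m)}.$$

With $r=e^{-t}$, the difference $r^2(1+r)/(1-r)-2/t$ is bounded on $t>0$. Hence $J(d,m)=4\sqrt{dm}+O(m)$, and we obtain the cost of near efficiency.

**Corollary 1** *Fix $m$ and take $q=p$. Let $D(\eta)$ be the least integer $D$ such that schemes of size $O(p^D)$ can have worst-case efficiency at least $1-\eta$ for all large $p$. Then*
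$$D(\eta)\sim\frac{\log^2(1/\eta)}{16\,m}\qquad\text{as }\eta\to0 .$$

Indeed, Theorems 1 and 2 give $D(\eta)\le d$ if $\varepsilon_d(m)<\eta$ and $D(\eta)>d$ if $\varepsilon_d(m)>\eta$, while $\log\varepsilon_d(m)=-4\sqrt{dm}+O(\log d)$.

### 3.2 Computations

For $d>2$ the loss need not be convex, but one Newton step is enough. Selection then uses the adaptive Lasso (Zou 2006) in the least squares form of Wang and Leng (2007).

**Algorithm 1**

1. In one pass, accumulate the coefficients of the following polynomials in $b$:
$$\mathcal L_n(b)=\frac1n\sum_i\ell(Y_i,x_i^Tb),\qquad \frac1n\sum_i(Y_i-x_i^Tb)^2 .$$
2. Let $\tilde\beta$ minimize the second polynomial.
3. Set $\hat{\mathbf A}=\nabla^2\mathcal L_n(\tilde\beta)$ and $\bar\beta=\tilde\beta-\hat{\mathbf A}^{-1}\nabla\mathcal L_n(\tilde\beta)$.
4. Output the minimizer of $\frac12(b-\bar\beta)^T\hat{\mathbf A}(b-\bar\beta)+\lambda\sum_j|b_j|/|\bar\beta_j|$.

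If either the Gram matrix or $\hat{\mathbf A}$ fails to be positive definite, output zero.

## 4 Worked examples

### 4.1 The uncorrected quadratic loss

The APRiL score $(y-z)/(y+1)$ is not in $\Psi_2$, and this affects selection. Let half of the rows be $(1,0)$ and half be $(2,1)$, with $\beta=(1,0)$. In a group with mean $z$, the weighted average of the counts converges to
$$\frac{\mathbb E_z[Y/(Y+1)]}{\mathbb E_z[1/(Y+1)]}=\frac z{1-e^{-z}}-1 .$$
The unpenalized fit therefore converges to a point close to $(0.582,\,0.149)$. Penalty levels $o(\sqrt n)$ on the summed loss leave this limit unchanged, and the adaptive weights stay bounded. So APRiL selects the inactive variable with probability tending to one.

This example satisfies hypothesis (H1) in the manuscript of Guastavino and Benvenuto, because in each group $\sum(Y_i+1)^{-1}\ge n/(2\bar Y+2)$. It thus contradicts their Corollary 1. Their selection theorem also assumes bounded column norms, which is incompatible with (H1) for large $n$.

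### 4.2 The corrected quadratic loss

The Laguerre score of degree 2 is $\psi=\mathbf 1\{y\ge1\}-z/(y+1)$. Up to a term free of $z$, its loss is Mighell's:
$$\frac{(y+\min(y,1)-z)^2}{2(y+1)} .$$
Here $z\,\mathbb E_z[\psi s]=1-e^{-z}$, and expanding the square gives
$$\rho_\psi(z)=z^3\,\mathbb E_z(Y+1)^{-2}-z-1+e^{-z}(2z^2+z+2).$$
Write $(a)_k$ for the rising factorial. For $a\ge1$,
$$a^{-2}\le\frac1{(a)_2}+\frac1{(a)_3}+\frac2{(a)_4}+\frac{30}{(a)_5},\qquad\text{and}\qquad \mathbb E_z\frac1{(Y+1)_k}=\frac{\mathbb P_z(Y\ge k)}{z^k}.$$
After substitution the exponential terms have a negative sum, so
$$\rho_\psi(z)\le\frac2z+\frac{30}{z^2}.$$
Mighell's estimator is therefore at least 90% efficient on every design with background 30, and at least 97.7% efficient with background 100. By Theorems 2 and 3(a), no scheme of size $o(p^3)$ improves the leading term $2/m$.

Moreover, $\rho_{c\psi}(z)=1-2c(1-e^{-z})+O(c^2)$ uniformly on $z\ge m$. Taking $c$ small shows that $\varepsilon_d(m)<1$ for all $d\ge2$ and $m>0$.

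## 5 Conclusions

Once its bias is removed, a globally quadratic loss with suitable count-dependent weights is minimax among all additive summaries of subcubic size, and the same holds at each higher degree. The results concern the worst design, with $n\to\infty$ before $p\to\infty$, and decoders that see the data only through the summary. They do not restrict methods that revisit the data or adapt their features to earlier observations, such as renewable estimation (Luo and Song 2020). The efficiency on the rise between two steps, where $N\sim cp^{d+1}$, remains open.

## 6 Appendix: proofs

### 6.1 Efficiency of summaries

**Lemma 1** *For a scheme and an admissible pair, let $g=DH_{\mathscr A}(\tau)(\varphi-\tau)$. Then $\mathbb E[g\mid x]=0$ and $\Sigma=\mathbb Egg^T$. If the efficiency is at least $1-\varepsilon$, then for every $v\in\mathbb R^{\mathscr A}$ the function $G=v^T\Sigma^{-1}g$ satisfies*
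$$\mathbb E(G-s\,v^Tx_{\mathscr A})^2\le\varepsilon\,v^T\mathbf Iv .$$

*Proof* Differentiate (A2) along $(1-t)\xi+t\delta_x$, for $x$ in the support. This gives $\mathbb E[g\mid x]=0$, and hence the formula for $\Sigma$. Differentiating in $\beta_{\mathscr A}$ gives $\mathbb E[g\,s\,x_{\mathscr A}^T]=\mathrm{Id}$, so $\Sigma$ is invertible. The left side of the claim equals $v^T(\mathbf I-\Sigma^{-1})v$, and $\Sigma^{-1}\succeq(1-\varepsilon)\mathbf I$. ∎

*Proof of Theorem 1* (a) Restrict $x$ to $\mathscr A$, and set $\mathbf A=\mathbb E[\psi s\,xx^T]$, $\mathbf B=\mathbb E[\psi^2xx^T]$ and $\mathbf K=(1-\varepsilon)\mathbf I$. Differentiating $\mathbb E_z\psi(Y,z)=0$ shows that $\mathbf A$ is the Hessian of the population loss at $\beta$, where the gradient vanishes. The bound $\rho_\psi\le\varepsilon$ gives
$$\mathbf B+\mathbf K\preceq2\mathbf A,$$
so $\mathbf A\succ0$.

At the population summary, least squares returns $\beta$ and the Newton step is zero. Thus (A1) and (A2) hold. The derivative of $\tilde\beta$ cancels in that of $\bar\beta$, leaving $g=\mathbf A^{-1}x\psi$. Therefore
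$$\Sigma=\mathbf A^{-1}\mathbf B\mathbf A^{-1}\preceq2\mathbf A^{-1}-\mathbf A^{-1}\mathbf K\mathbf A^{-1}\preceq\mathbf K^{-1}.$$
The last step is $(\mathbf K^{-1}-\mathbf A^{-1})\mathbf K(\mathbf K^{-1}-\mathbf A^{-1})\succeq0$.

(b) In the full model, $\hat{\mathbf A}\to\mathbf A$ in probability and
$$\hat{\mathbf A}(\bar\beta-\beta)=\frac1n\sum_ix_i\psi(Y_i,x_i^T\beta)+o_P(n^{-1/2}).$$
Let $\mathscr A$ be the support of $\beta$, and let $b$ minimize the objective of step 4 among vectors supported in $\mathscr A$. Its optimality conditions give
$$(b-\beta)_{\mathscr A}=(\hat{\mathbf A}_{\mathscr{AA}})^{-1}\big[\hat{\mathbf A}(\bar\beta-\beta)\big]_{\mathscr A}+O_P(\lambda).$$
So $b_{\mathscr A}$ has the limit law found in (a), and its entries are nonzero with probability tending to one. For $j\notin\mathscr A$, the $j$-th derivative of the quadratic term at $b$ is $O_P(n^{-1/2})$, while $\sqrt n\lambda/|\bar\beta_j|\to\infty$ in probability. Hence $b$ is the unique global minimizer with probability tending to one. ∎

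*Proof of Theorem 2* Theorem 1 gives $\mathscr E\ge1-\varepsilon_d(m)$. Conversely, suppose that along a subsequence there are schemes with worst-case efficiency at least $1-\varepsilon$. We construct $\psi\in\Psi_d$ with $\rho_\psi\le\varepsilon$ on $[m,\infty)$.

We use the following fact twice. A sequence of mean-zero functions bounded in $L^2(f_z)$ has a pointwise convergent subsequence. Its limit has mean zero, by uniform integrability, and inherits upper bounds on squared errors, by Fatou's lemma.

*Step 1: the designs.* Fix a grid $z_j=z_0+jh$, $0\le j\le k$, with $z_0>m$, $h>0$ and $k\ge d$. Fix also a strictly positive probability vector $(\pi_j)$. Consider rows $x=(1,\sigma)$ with $\sigma\in\{\pm1\}^{\{2,\dots,p\}}$.

For a $k$-subset $T$ of $\{2,\dots,p\}$, let $j(\sigma)=\#\{l\in T:\sigma_l=1\}$. Choose $\beta$, supported in $\{1\}\cup T$, so that $x^T\beta=z_{j(\sigma)}$. Let $\xi$ give the slice $\{j(\sigma)=j\}$ mass proportional to $\pi_jz_j$, spread uniformly. This pair is admissible.

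Take $i\notin\{1\}\cup T$ and a $q$-set $\mathscr A\supset\{1,i\}\cup T$. Lemma 1, with $v$ the $i$-th unit vector, gives a function $G(\sigma,y)$ in the span of $1,\varphi_1,\dots,\varphi_N$ such that
$$\mathbb E[G\mid\sigma]=0,\qquad\sum_j\pi_jz_j\,\mathbb E\big[(G-\sigma_is)^2\mid j\big]\le\varepsilon.\tag{2}$$
Define $\psi(y,z_j)$ as the average of $\sigma_iG(\sigma,y)$ over the $j$-th slice. Given $j$, the count is independent of $\sigma$, so Jensen's inequality yields
$$\mathbb E_{z_j}\psi(Y,z_j)=0\ \text{ for all }j,\qquad\sum_j\pi_j\rho_\psi(z_j)\le\varepsilon.\tag{3}$$

*Step 2: high degrees vanish.* Use the uniform measure on the cube and its orthonormal basis $\chi_S=\prod_{l\in S}\sigma_l$. Let $\Pi_y$ be the orthogonal projection onto the span of $1,\varphi_1(\cdot,y),\dots,\varphi_N(\cdot,y)$. It does not depend on $(T,i)$, and
$$\sum_S\|\Pi_y\chi_S\|^2=\operatorname{tr}\Pi_y\le N+1 .$$
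For uniformly random $(T,i)$ and $p\ge 2k+3$, the quantity
$$\delta:=\sum_{y\ge0}2^{-y}\sum_{S\subset T,\ |S|\ge d}\|\Pi_y\chi_{S\cup\{i\}}\|^2$$
therefore has mean at most $2^{k+1}(N+1)/\binom{p-1}{d+1}=o(1)$. Choose $(T,i)$ so that $\delta\to0$.

By (2), $\|G(\cdot,y)\|\le C_y$, with $C_y$ independent of $p,T,i$. Thus the Fourier coefficients satisfy $|\hat G(S,y)|\le C_y\|\Pi_y\chi_S\|$. Also
$$\psi(y,z_j)=\sum_{S\subset T}\hat G(S\cup\{i\},y)\,\mathbb E[\chi_S\mid j].$$
For each $y$, the terms with $|S|\ge d$ tend to zero.

The function $\mathbb E[\chi_S\mid j]$ is a polynomial in $j$ of degree at most $|S|$. Indeed, $l$ specified coordinates of $T$ all equal 1 with conditional probability $\binom jl/\binom kl$. A subsequential limit as $p\to\infty$ thus satisfies (3) and is, for every $y$, a polynomial in $z_j$ of degree less than $d$.

*Step 3: removing $\pi$.* Let $\mathscr K$ be the linear space of such polynomial arrays that are square integrable and have mean zero at each grid point. The vectors that dominate $(\rho_\psi(z_j))_j$ for some $\psi\in\mathscr K$ form a convex, upward closed set.

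If $(\varepsilon,\dots,\varepsilon)$ lay outside its closure, separation would give a probability vector $\pi$ with $\inf_{\mathscr K}\sum_j\pi_j\rho_\psi(z_j)>\varepsilon$. Since $\rho_\psi\ge0$, this would remain true after mixing $\pi$ with a little of the uniform vector, contradicting Step 2. Hence $\inf_{\mathscr K}\max_j\rho_\psi(z_j)\le\varepsilon$.

*Step 4: removing the grid.* On the nested grids $\{m+j2^{-l}:1\le j\le4^l\}$, choose $\psi_l$ with maximal error at most $\varepsilon+1/l$. Interpolation at $d$ fixed points bounds their coefficients for each $y$. A subsequence therefore converges coefficientwise to some $\psi$, with mean zero and $\rho_\psi\le\varepsilon$ on a dense subset of $(m,\infty)$.

The coefficients of $\psi$ are linear combinations of its values at $d$ arbitrarily large points of this subset. Since $f_z\le e^{z'}f_{z'}$ for $z\le z'$, they are square integrable under every Poisson law. So $\mathbb E_z\psi(Y,z)$ is analytic in $z$ and $\rho_\psi$ is continuous. Thus $\psi\in\Psi_d$ and $\varepsilon_d(m)\le\varepsilon$. ∎

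### 6.2 High and low counts

For any $\psi\in\Psi_d$, the residual $R=y-z-z\psi$ has degree at most $d$ in $z$, and
$$R(y,0)=y,\qquad\rho_\psi(z)=\sum_{y\ge0}R(y,z)^2f_z(y)/z.\tag{4}$$
For residuals of the form (1),
$$R(y,z)^2f_z(y)/z\le2y\,u(y-1,z)^2f_z(y-1)+2z\,u(y,z)^2f_z(y).\tag{5}$$
The classical formulas for orthogonal polynomials used below are in Szegő (1975).

**Lemma 2** *For $z>0$ and $k\ge1$,*
$$yU_{k-1}(y-1,z)-zU_{k-1}(y,z)=yU_k(y-1,z)\qquad(y\ge1),\tag{6}$$
$$\sum_{y\ge0}\binom{y+k}kU_k(y,z)^2f_z(y)\le1.\tag{7}$$

*Proof* We have $U_k(y,z)f_z(y)=\sum_j(-1)^j\binom kjf_z(y+j)$, so (6) is Pascal's rule. The monic Charlier polynomial $C_k$ for the law $f_z$ satisfies $\mathbb E_zC_k(Y)^2=k!z^k$ and $C_k(y+k)=U_k(y,z)(y+k)!/y!$. Hence the $y$-th term of (7) is the mass at $y+k$ of the probability law $f_zC_k^2/(k!z^k)$. ∎

*Proof of Theorem 3(a)* For the Laguerre loss, (4) and the proof of Lemma 2 give
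$$\rho_\psi(z)=ze^{-z}U_{d-1}(0,z)^2+\sum_{l\ge d}\frac{f_z(l)C_d(l)^2}{d!\,z^d}\cdot\frac{l-d+1}{\binom ld}.$$
The last factor is at most 1, and it is asymptotic to $d!/z^{d-1}$ uniformly on $|l-z|\le z^{2/3}$. The law $f_zC_d^2/(d!z^d)$ gives the complement of this range a mass smaller than every power of $1/z$. This follows from the Cauchy-Schwarz and Chernoff inequalities, since $\mathbb E_zC_d^4$ is a polynomial in $z$. Hence $\rho_\psi(z)\sim d!/z^{d-1}$, which proves the upper bound.

For the lower bound, let $\Gamma_y$ be the Gamma law with shape $y\ge1$ and scale 1, so that $f_z(y)\,dz/z=\Gamma_y(dz)/y$. Expansion in Laguerre polynomials gives
$$\min_{\deg P\le d,\ P(0)=1}\int P^2d\Gamma_y=\Big(\sum_{k=0}^d\binom{k+y-1}k\Big)^{-1}=\binom{y+d}d^{-1}.$$
In the variable $(z-y)/\sqrt y$, the moments of $\Gamma_y$ converge to the standard normal moments. So do those of its restriction to the window $|z-y|\le y^{2/3}$. Restricting to this window therefore changes $\int P^2d\Gamma_y$ by a factor $1-o(1)$, uniformly over $\deg P\le d$.

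Now integrate (4) over $[m,m+m^{3/4}]$. This interval contains the windows of $(1-o(1))m^{3/4}$ integers $y$. Each contributes at least
$$(1-o(1))\,y\Big/\binom{y+d}d=(1-o(1))\frac{d!}{m^{d-1}},$$
uniformly in $\psi$. Dividing by $m^{3/4}$ gives the lower bound. ∎

*Proof of Theorem 3(b), lower bound.* Take $\psi\in\Psi_d$ with $\mu^2=\sup_{z\ge m}\rho_\psi(z)$ finite, and let $P=R(1,\cdot)$. By (4), $P(0)=1$ and $|P(z)|\le\mu e^{z/2}$ for $z\ge m$. The even entire function
$$g_d(\zeta)=\mu^{-1}e^{-m/2}P\Big(m+4d\sin^2\frac\zeta{2d}\Big)$$
is real on the real line, where $|g_d(\zeta)|\le e^{2d\sin^2(\zeta/2d)}\le e^{\zeta^2/(2d)}$.

Put $w=e^{i\zeta/d}$. Then $w^de^{d(w-1)}g_d$ is entire in $w$ and bounded by 1 on $|w|=1$. For $\operatorname{Im}\zeta\ge0$ we have $|w|\le1$ and $d|w-1|\le|\zeta|$. The maximum principle and evenness thus give $|g_d(\zeta)|\le e^{2|\zeta|}$ everywhere.

By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $g$. We use the Duffin-Schaeffer inequality (Boas 1954, Section 6.2): if $g$ has exponential type at most 2 and is real and bounded by 1 on $\mathbb R$, then $|g(it)|\le\cosh2t$ for real $t$.

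At $\zeta_d=2id\operatorname{arsinh}\sqrt{m/(4d)}$, which tends to $i\sqrt\kappa$, we have $g_d(\zeta_d)=e^{-m/2}/\mu$. Hence $\liminf\mu\ge\operatorname{sech}(2\sqrt\kappa)$.

*Upper bound.* In (1), take $u(y,z)=U_{d-1}(y+1,z)$ for $y\ge1$, and $u(0,z)=P(z)$ for a polynomial $P$ chosen below. Split $R=R_0+R_1$, where $R_0$ collects the terms containing $P$. Then
$$\mathbb E_zR_0^2/z=(1+z)e^{-z}P(z)^2 .$$
For $z\ge m$ and $d\ge5$, (5) and (7) give
$$\frac{\mathbb E_zR_1^2}z\le2\sum_{l\ge2}\Big(\frac{l^2}z+l\Big)U_{d-1}(l,z)^2f_z(l)\le\frac{16(1+1/m)}{d(d+1)}\longrightarrow0,$$
because $l^2/\binom{l+d-1}{d-1}$ decreases for $l\ge2$.

To choose $P$, let $S_k=L_k^{(1/2)}/L_k^{(1/2)}(0)$ and $F(x)=xe^{-x^2/2}S_k(x^2)$. This is a multiple of a Hermite function, with
$$F''+(4k+3-x^2)F=0,\qquad F(0)=0,\qquad F'(0)=1,\qquad\int_{\mathbb R}F^2=O(k^{-1/2}).$$
The quantity $F'^2+(4k+3-x^2)F^2$ decreases for $x>0$, so $F^2\le1/(4k)$ on $[0,1]$. Orthonormal Hermite functions are bounded by 1 (Cramér's inequality; Abramowitz and Stegun 1964, 22.14.17), so $F^2=O(k^{-1/2})$ everywhere. Together these give, uniformly in $t>0$,
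$$(1+t)e^{-t}S_k(t)^2\le\frac1{4kt}+O(k^{-1/2}).\tag{8}$$

Fix $\theta\in(0,1)$ and put $W=S_{d-1}-\theta S_{\lfloor\theta^2d\rfloor}$. The series $S_k(t)=\sum_j\binom kj(-t)^j/(3/2)_j$ shows that, locally uniformly on $\mathbb C$,
$$W(\zeta^2/d)\longrightarrow\frac{\sin2\zeta-\sin2\theta\zeta}{2\zeta}=\int_\theta^1\cos(2v\zeta)\,dv .$$
Use this limit for $t\le K/d$ and (8) for $t>K/d$, with $K$ large. We obtain
$$\limsup\ \sup_{t\ge0}\,(1+t)e^{-t}W(t)^2\le(1-\theta)^2,\qquad\lim W(-m)\ge(1-\theta)\cosh(2\theta\sqrt\kappa).$$
Since $(1+t)e^{-t}$ decreases, the choice $P(z)=W(z-m)/W(-m)$ gives $\limsup\varepsilon_d(m)\le\operatorname{sech}^2(2\theta\sqrt\kappa)$. Let $\theta\to1$. ∎

### 6.3 The uniform estimate

Write an interval $[a,b]\subset(0,\infty)$ as $a=h(1-r)^2$, $b=h(1+r)^2$, with $0<r<1$. The map $t(w)=h(1-rw)(1-r/w)$ sends the unit circle onto $[a,b]$, and $t(r)=0$. Let $\omega$ be the image under $t$ of the harmonic measure $(1-r^2)|1-rw|^{-2}|dw|/(2\pi)$. Poisson's formula gives
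$$\alpha:=\int t\,d\omega=h(1-r^2),\qquad\gamma:=\exp\int\log t\,d\omega=h(1-r^2)^2,$$
and hence
$$\gamma\ge a,\qquad\alpha-\gamma=a\,r^2\,\frac{1+r}{1-r}.\tag{9}$$
If $\deg P\le k$, then $w^kP(t(w))$ is a polynomial in $w$, so by subharmonicity
$$\log\big(r^k|P(0)|\big)\le\int\log|P|\,d\omega.\tag{10}$$
Equality holds if $P$ has $k$ zeros in $[a,b]$, since $w^kP(t(w))$ then has no zeros in the open disc.

**Lemma 3** *Let $y\ge0$ be an integer and $B=m+4d+2y$. There is a polynomial $P_y$ of degree $d-1$, with $P_y(0)=1$, such that for all $z\ge m$*
$$P_y(z)^2f_z(y)\le e^4B^4e^{-J(d,m)},\qquad zP_y(z)^2f_z(y)\le2e^4B^5e^{-J(d,m)}.$$

*Proof* We first find $m\le a<b$ and $c\in[0,a]$, with either $c=a$ or $a=m$, such that
$$c\sqrt{b/a}=y,\qquad\frac{b-a}4-\frac{y-c}2=d.\tag{11}$$
If $\sqrt{d+y}-\sqrt d\ge\sqrt m$, take $\sqrt a=\sqrt{d+y}-\sqrt d$, $\sqrt b=\sqrt{d+y}+\sqrt d$ and $c=a$.

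Otherwise take $a=m$ and $c=y\sqrt{m/b}$. At $b=\max(m,y^2/m)$, the left side of the second equation is $(y-m)_+^2/(4m)<d$. It tends to infinity with $b$, so a larger $b$ solves (11). In both cases $4d\le b\le B$.

Let $\nu$ have density $\frac{t-c}{2\pi t}\sqrt{\frac{b-t}{t-a}}$ on $[a,b]$. By (11), the function
$$\frac12\Big(1-\frac yz-\frac{z-c}z\sqrt{\frac{z-b}{z-a}}\Big)$$
is analytic off $[a,b]$ and equals $d/z+O(z^{-2})$ at infinity. By Stieltjes inversion it is $\int(z-t)^{-1}d\nu(t)$, and $\nu$ has mass $d$.

Put $V(z)=\int\log|z-t|\,d\nu(t)$ and $Q(z)=(z-y\log z)/2$. Taking real parts above shows that the continuous function $V-Q$ is a constant $F_0$ on $[a,b]$ and decreases to the right of $b$. When $c=a$ it also increases on $(0,a)$. Hence $V-Q\le F_0$ on $[m,\infty)$.

Apply the equality case of (10) to linear polynomials and integrate their zero against $\nu$. This gives $V(0)+d\log r=F_0+\int Q\,d\omega$. By (9), for $z\ge m$,
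$$e^{2V(z)-2V(0)}f_z(y)\le r^{2d}e^{-\alpha}\frac{\gamma^y}{y!}\le r^{2d}e^{\gamma-\alpha}\le e^{-J(d,m)}.\tag{12}$$

Now divide $[a,b]$ into cells of $\nu$-mass 1, with endpoints $t_0<\dots<t_d$, and set $P_y(z)=\prod_{j=1}^{d-1}(1-z/t_j)$. Let $\Delta$ be a cell containing $z$, or the nearest cell if $z\notin[a,b]$. On every other cell, bound $|z-t|$ below by its value at the endpoint facing $z$. Then
$$\sum_{j=1}^{d-1}\log|z-t_j|\le V(z)-\int_\Delta\log|z-t|\,d\nu(t).$$
The density of $\nu$ is at most $\sqrt b/(2\pi\sqrt{t-a})$, so $\nu([z-\eta,z+\eta])\le\sqrt{b\eta}$. Consequently
$$-\int_\Delta\log|z-t|\,d\nu(t)\le\int_0^\infty\min(1,\sqrt b\,e^{-x/2})\,dx=\log b+2 .$$
Also $\sum_{j=1}^{d-1}\log t_j\ge V(0)-\log b$. Thus $|P_y(z)|\le e^2b^2e^{V(z)-V(0)}$, and (12) gives the first claim.

For $z\ge2B$, the logarithmic derivative of $zP_y(z)^2f_z(y)$ is at most $(y+4d)/z-1<0$. The second claim follows. ∎

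*Proof of Theorem 3(c)* Write $J=J(d,m)$. For the lower bound, take $a=m$ and the $r$ attaining $J$. By Jensen's inequality and (10), for $y\ge1$,
$$\int R(y,t)^2\,t^{y-1}e^{-t}\,d\omega(t)\ge r^{2d}y^2\gamma^{y-1}e^{-\alpha}.$$
Divide by $y!$ and sum. By (4) and (9),
$$\sup_{z\ge m}\rho_\psi(z)\ge\int\rho_\psi\,d\omega\ge(1+\gamma)\,r^{2d}e^{\gamma-\alpha}\ge(1+m)e^{-J}.$$

For the upper bound, let $y_0=\lceil9(d+m)\rceil$. Testing $r^2=d/(4(d+m))$ in the definition of $J$, and using $4e^{3/4}<9$, gives $(d/y_0)^d\le e^{-J}$. In (1), take $u(y,\cdot)=P_y$ for $y<y_0$ and $u(y,\cdot)=U_{d-1}(y,\cdot)$ for $y\ge y_0$.

By (5) and Lemma 3, each of the $y_0$ terms of (4) with $y<y_0$ is at most $C(d+m)^5e^{-J}$.

For $y\ge y_0$, (6) gives $R(y,z)=yU_d(y-1,z)$, except for the additional term $y_0\big(P_{y_0-1}(z)-U_{d-1}(y_0-1,z)\big)$ at $y=y_0$. The remaining part of (4) is therefore at most three times
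$$\sum_{y\ge y_0}yU_d(y-1,z)^2f_z(y-1)+y_0\big(U_{d-1}(y_0-1,z)^2+P_{y_0-1}(z)^2\big)f_z(y_0-1).$$
By (7), the two Laguerre contributions are at most $d!/y_0^{d-1}$ and $(d-1)!/y_0^{d-2}$. Both are bounded by $y_0^2(d/y_0)^d\le y_0^2e^{-J}$. Lemma 3 bounds the last contribution by $C(d+m)^5e^{-J}$. Adding the estimates completes the proof. ∎
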